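\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}

\newenvironment{proof}[1][Proof]{\noindent{\bf #1:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{\bf Existence of invariant measures is undecidable for quadratic systems with additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that no algorithm decides whether a polynomial stochastic differential equation on $\Rb^n$ has an invariant probability measure. This holds in one fixed, very large dimension, for quadratic drifts with integer coefficients, with independent additive noise of any fixed intensity in $(0,1]$ on every coordinate, and with globally asymptotically stable noise-free dynamics. More precisely, the problem is $\Sigma^0_2$-hard. Hence neither existence nor non-existence has a sound and complete system of finitely checkable certificates. Moreover, no algorithm approximates the invariant measure from the coefficients, even under the promise that it exists and is unique. In the positive direction, for every non-explosive polynomial diffusion we give a hierarchy of semidefinite programs whose values decrease to zero exactly when there is no invariant probability measure. The hierarchy needs no moment assumption, and it shows that $\Sigma^0_2$ is the exact complexity of the problem for such diffusions.
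\end{abstract}

\section{Introduction}
We determine how far the existence of an invariant probability measure of a polynomial diffusion can be settled by computation. The question comes from the work of Korda, Henrion and Mezi\'c~\cite{KHM}, who compute invariant measures with Lasserre's hierarchy~\cite{lasserre} of semidefinite programs (SDPs). On non-compact domains they propose to read infeasibility of one SDP as a certificate that no invariant measure exists. This is meant to complement sum-of-squares Foster--Lyapunov functions, which certify existence. One would like the two searches, or suitable improvements of them, to settle every equation between them.

Our main result is that no improvement can achieve this. We construct equations
\[
dX=b_e(X)\,dt+\eps\,dW,\qquad e\in\Nb,
\]
in a fixed dimension, with quadratic drifts $b_e$ and noise on every coordinate. For every $\eps\in(0,1]$, the $e$th equation has an invariant probability measure if and only if the $e$th Turing machine halts on only finitely many inputs. This property is strictly harder than the halting problem. Consequently \emph{each} of the two searches is incomplete, whatever finitely checkable certificates it uses. The degree two is optimal. The dimension is very large, and we have not tried to reduce it.

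Our second contribution is a hierarchy of SDPs that answers the question in the limit for every non-explosive polynomial diffusion. Its values tend to zero if there is no invariant measure. Otherwise its solutions accumulate only at invariant measures. Together the two results identify the complexity of the problem exactly. The hierarchy uses bounded rational functions in place of monomials. Some such change is needed, because infeasibility of a monomial relaxation excludes only invariant measures with sufficiently many finite moments, a hypothesis made explicit by Kuntz, Ottobre, Stan and Barahona~\cite{kuntz}. Indeed, we show that the equations for which~\cite{KHM} reports numerical evidence of non-existence do have invariant measures.

The closest earlier results that we know concern discrete state spaces. Gamarnik proved that stability of constrained random walks in an orthant is undecidable~\cite{gamarnik02}, as are basic questions about their stationary distributions~\cite{gamarnik07}. Kaminski and Katoen~\cite{KK} proved that finiteness of the expected running time of a probabilistic program is $\Sigma^0_2$-complete. Those models can store integers exactly and make deterministic transitions. For deterministic polynomial vector fields, Korda~\cite{korda26} and Shevchenko, Liu and Liu~\cite{SLL} recently proved undecidability of Lyapunov stability and of global asymptotic stability. Our mechanism is different: all our vector fields are globally asymptotically stable, and the difficulty is created by the noise.

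This contrasts with the work of Braverman, Grigo and Rojas~\cite{BGR}. They showed, for maps on compact spaces, that noise makes ergodic measures computable, and they conjectured informally that non-computability in finite dimension does not survive noise. On $\Rb^n$, and for algorithms that take the equation as input, we show that it does. Failure of polynomial drift functions was known for a discrete-time stochastic system~\cite{kordabad}; our result applies to all effective classes of certificates at once.

Several ingredients are classical. We use Matiyasevich's single-fold exponential Diophantine representations~\cite{mat,JM}, Richardson's device of detecting integers with sines~\cite{richardson}, and the realization of exponential-polynomial kernels by bilinear systems, as in~\cite{brockett}. Stationary solutions and heavy tails of linear equations with random coefficients go back to~\cite{kesten,brandt}, and destabilization by additive noise appears in~\cite{scheutzow}. The new step is to let the noise guess a solution of a Diophantine equation and to let a bilinear filter check the guess. This is arranged so that the noise in the filter itself can produce only an integrable error, while infinitely many correct guesses produce a non-integrable signal.

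Section~\ref{sec:problem} states the problem and the main theorem. Section~\ref{sec:hierarchy} presents the hierarchy. Section~\ref{sec:construction} constructs the equations and Section~\ref{sec:proof} analyses their invariant measures. Section~\ref{sec:applications} derives the consequences for certificates and algorithms, and Section~\ref{sec:example} revisits the example of~\cite{KHM}.

\section{Problem statement}\label{sec:problem}
Consider the It\^o equation
\begin{equation}\label{eq:sde}
dX=b(X)\,dt+\sigma(X)\,dW
\end{equation}
on $\Rb^n$, where $b$ and $\sigma$ have polynomial entries and $W$ is a standard Wiener process. Its generator is
\[
\Ac f=\sum_i b_i\,\partial_i f+\frac12\sum_{i,j}\Gamma_{ij}\,\partial_i\partial_j f,\qquad \Gamma=\sigma\sigma^\top .
\]

\begin{assumption}\label{as:nonexp}
From every initial point, the solution of~(\ref{eq:sde}) almost surely exists for all $t\ge0$.
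\end{assumption}

An \emph{invariant measure} always means a probability measure $\mu$ such that $X(0)\sim\mu$ implies $X(t)\sim\mu$ for all $t\ge 0$. Under Assumption~\ref{as:nonexp} the martingale problem for $\Ac$ is well posed. Echeverr\'ia's theorem (\cite{echeverria}, \cite[Theorem~4.9.17]{EK}) then states that a probability measure $\mu$ is invariant if
\begin{equation}\label{eq:ech}
\int\Ac f\,d\mu=0\qquad\text{for all }f\in C_c^\infty(\Rb^n).
\end{equation}
If in addition $\sigma=\eps I$ with $\eps>0$, there is at most one invariant measure, and it gives positive mass to every nonempty open set~\cite{khasminskii}.

We call $b$ a \emph{cascade} if the coordinates split into consecutive blocks such that the drift of each block is affine in that block, with coefficients depending only on the preceding blocks. This can be checked from the coefficients. A cascade with additive noise satisfies Assumption~\ref{as:nonexp}, since it is solved one linear equation at a time.

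We recall some notions of computability; see~\cite{soare}. Let $S_e\subset\Nb$ be the set of inputs on which the $e$th Turing machine halts. These are the recursively enumerable (r.e.) sets. A set is $\Sigma^0_2$ if it has the form $\{e:\exists j\,\forall k\ R(e,j,k)\}$ with $R$ decidable, and it is $\Pi^0_2$ if its complement is $\Sigma^0_2$. All r.e.\ sets and their complements are $\Pi^0_2$. The set
\[
\mathrm{Fin}=\{e: S_e\text{ is finite}\}
\]
is $\Sigma^0_2$-complete: it is $\Sigma^0_2$, and every $\Sigma^0_2$ set is its preimage under a computable map. In particular, it is not $\Pi^0_2$.

\begin{theorem}\label{thm:main}
There are a dimension $n$ and an algorithm that assigns to each $e\in\Nb$ a cascade $b_e:\Rb^n\to\Rb^n$ of degree two, with integer coefficients, such that the following holds.
\begin{enumerate}
\item The origin is a globally asymptotically stable equilibrium of $\dot x=b_e(x)$, with a Hurwitz Jacobian.
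\item For every $\eps\in(0,1]$, the equation $dX=b_e(X)\,dt+\eps\,dW$, with $W$ an $n$-dimensional Wiener process, has an invariant measure if and only if $S_e$ is finite.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:construction} and~\ref{sec:proof}. We first describe what convex optimization can achieve.

\section{Moment hierarchy}\label{sec:hierarchy}
In this section we compactify the state space and allow mass to sit at infinity. Compactification is a familiar device in polynomial optimization~\cite{HNY}, and moment bounds for certain diffusions on spheres were shown to converge in~\cite{kuntz}.

\subsection{Finite-dimensional relaxations}
Put
\[
\omega(x)=\frac1{1+|x|^2},\qquad \iota(x)=(\omega(x),\,\omega(x)x)\in\Rb^{1+n}.
\]
Write $s=(s_0,\ldots,s_n)$ and $g(s)=s_0-|s|^2$. The map $\iota$ is a diffeomorphism from $\Rb^n$ onto $\bs S\setminus\{0\}$, where $\bs S$ is the sphere $\{g=0\}$.

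Let $d\in\Nb$ bound the degrees of all $b_i$ and $\Gamma_{ij}$. For a polynomial $f$ of degree at most $d$, let $\hat f(s)=s_0^df(s_1/s_0,\ldots,s_n/s_0)$. This is a polynomial, and $\hat f\circ\iota=\omega^df$. For $i=1,\ldots,n$ define
\[
D_i\varphi=s_0\frac{\partial\varphi}{\partial s_i}-2s_i\sum_{j=0}^ns_j\frac{\partial\varphi}{\partial s_j}-2(d+1)s_i\varphi .
\]
The chain rule gives $\partial_i(\omega^{d+1}\,\varphi\circ\iota)=\omega^{d+1}\,(D_i\varphi)\circ\iota$. Therefore the operator
\[
\Lc\varphi=s_0\Big(\sum_i\hat b_i\,D_i\varphi+\frac12\sum_{i,j}\hat\Gamma_{ij}\,D_iD_j\varphi\Big)
\]
satisfies, for all smooth $\varphi$,
\begin{equation}\label{eq:L}
(\Lc\varphi)\circ\iota=\Ac(\omega^{d+1}\,\varphi\circ\iota),\qquad (\Lc\varphi)(0)=0 .
\end{equation}
It has polynomial coefficients and raises degrees by at most $d+3$.

For a vector $\bs y=(\bs y_\alpha)_{|\alpha|\le2k}$, let $\ell_{\bs y}$ be the linear functional with $\ell_{\bs y}(s^\alpha)=\bs y_\alpha$. The relaxation of order $k\ge1$ is the SDP
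\begin{equation}\label{opt:sdp}
\begin{array}{rll}
v_k=\max\limits_{\bs y}&\ell_{\bs y}(s_0)\\
\mathrm{s.t.}&\ell_{\bs y}(\Lc s^\alpha)=0,&|\alpha|\le2k-d-3,\\
&\ell_{\bs y}(g\,s^\alpha)=0,&|\alpha|\le2k-2,\\
&\bs y_0=1,\quad(\bs y_{\alpha+\beta})_{|\alpha|,|\beta|\le k}\succeq0 .
\end{array}
\end{equation}
It is feasible, since the moments of the Dirac mass at $0$ satisfy the constraints.

\subsection{Convergence of the relaxations}
Let $v^\star$ be the supremum of $\int\omega\,d\mu$ over all invariant measures, with $v^\star=0$ if there are none. An invariant measure exists if and only if $v^\star>0$.

\begin{theorem}\label{thm:conv}
Suppose that Assumption~\ref{as:nonexp} holds. Then~(\ref{opt:sdp}) has a maximizer $\bs y^k$, and $v_k$ decreases to $v^\star$. If $v^\star>0$, every coordinatewise accumulation point of $(\bs y^k)$ is the moment sequence of the image $\iota_*\mu$ of an invariant measure $\mu$ attaining $v^\star$. If there is exactly one invariant measure, the whole sequence converges.
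\end{theorem}

\begin{proof}
Multiply the identity
\[
1-|s|^2=2g+(1-s_0)^2+s_1^2+\dots+s_n^2
\]
by $s^{2\alpha}$, $|\alpha|\le k-1$, and apply $\ell_{\bs y}$ for a feasible $\bs y$. This gives $\ell_{\bs y}(s_i^2s^{2\alpha})\le\ell_{\bs y}(s^{2\alpha})$ for each $i$. Hence the diagonal of the moment matrix lies in $[0,1]$, and all $|\bs y_\alpha|\le1$. So the maximum is attained. Truncation shows that $v_{k+1}\le v_k$.

Let $\mu$ be invariant, let $\varphi$ be a polynomial and put $f=\omega^{d+1}\varphi\circ\iota$. Both $f$ and $\Ac f$ are bounded, by~(\ref{eq:L}). The local martingale in It\^o's formula for $f(X)$ is therefore bounded on bounded intervals, and stationarity gives $\int\Ac f\,d\mu=0$. Thus the moments of $\iota_*\mu$ are feasible, and $v_k\ge v^\star$.

Accumulation points of $(\bs y^k)$ exist by a diagonal argument. Each defines a functional that is nonnegative on squares and vanishes on multiples of $g$. By Putinar's theorem~\cite{putinar}, whose Archimedean hypothesis is the identity above, this functional is integration against a probability measure $\nu$ on $\bs S$. We have $\int\Lc\varphi\,d\nu=0$ for all polynomials $\varphi$, and hence, by $C^2$ approximation on a ball, for all smooth $\varphi$.

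Let $\mu$ be the measure on $\Rb^n$ such that $\iota_*\mu$ is the restriction of $\nu$ to $\bs S\setminus\{0\}$. Every $f\in C_c^\infty(\Rb^n)$ equals $\omega^{d+1}\varphi\circ\iota$ for some smooth $\varphi$, so~(\ref{eq:L}) gives~(\ref{eq:ech}). Thus either $\mu=0$ or $\mu/\mu(\Rb^n)$ is invariant. In both cases
\[
v^\star\le\lim_kv_k=\int s_0\,d\nu=\int\omega\,d\mu\le\mu(\Rb^n)\,v^\star\le v^\star .
\]
If $v^\star>0$, this forces $\mu(\Rb^n)=1$, and the remaining statements follow.
\end{proof}

\begin{remark}[What one relaxation certifies]
For every $k$ and $R$, all invariant measures satisfy $\mu(\{|x|\le R\})\le(1+R^2)v_k$, whatever their tails.
\end{remark}

\section{Construction of the equations}\label{sec:construction}
In this section we encode finiteness of $S_e$ in the sign of an exponential polynomial $H_e$, and then build a quadratic cascade that evaluates $H_e$ at random points. From now on $c,C>0$ denote constants that may change from line to line and may depend on $e$ and $\eps$. We write $x^\pm=\max(\pm x,0)$.

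\subsection{Encoding by exponential polynomials}
\begin{theorem}[Matiyasevich~\cite{mat}; see also~\cite{JM}]\label{thm:mat}
For every r.e.\ set $U\subset\Nb^2$ there is a polynomial $P$ with integer coefficients such that the equation
\[
P(e,j_1,j_2,\ldots,j_l,2^{j_1},\ldots,2^{j_l})=0
\]
has exactly one solution $(j_2,\ldots,j_l)\in\Nb^{l-1}$ if $(e,j_1)\in U$, and none otherwise.
\end{theorem}

Fix such a $P$ for $U=\{(e,j_1):j_1\in S_e\}$. By uniqueness of the solutions, $S_e$ is finite if and only if $P(e,j,2^j)=0$ has finitely many solutions $j\in\Nb^l$.

We write $\Theta=(\tau,\theta)\in\Rb\times\Rb^m$. For $\lambda\ge1$ and $\theta^*\in\Rb^m$ put
\[
\bs Z(\lambda,\theta^*)=\{(\tau,\theta):|\tau|\le\lambda^7,\ |\theta-\theta^*|\le1/\lambda\}.
\]

\begin{lemma}\label{lem:H}
There are integers $m,M,D$, commuting matrices $B_0,\ldots,B_m\in\Zb^{M\times M}$, a vector $\bs h\in\Zb^M$ and a computable sequence $\bs c_e\in\Zb^M$ with the following properties. Put
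\[
\Theta\cdot B=\tau B_0+\sum_{i=1}^m\theta_iB_i,\qquad H_e(\Theta)=\bs c_e^\top\exp(\Theta\cdot B)\,\bs h .
\]
\begin{enumerate}
\item We have $\|\exp(\Theta\cdot B)\|\le C(1+|\Theta|)^D\,\ex^{2\max_i|\theta_i|}$.
\item If $S_e$ is finite, the set $\{H_e>-1\}$ is bounded.
\item If $S_e$ is infinite, there are arbitrarily large $\lambda$ and points $\theta^*$ with $|\theta^*|\le\lambda$ such that $H_e\ge1$ on $\bs Z(\lambda,\theta^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=3+5l$. Name the real coordinates of $\theta$ as $\theta_1,\theta_2,\theta_3$ and $j_i,\nu_i,\phi_i,\alpha_i,\beta_i$ for $i\le l$. Let $Q_e(\theta)$ be the sum of the squares of the functions
\begin{equation}\label{eq:list}
\begin{gathered}
2\sin\theta_1,\qquad(\theta_1-3)^2+\theta_2^2-1,\qquad\ex^{\theta_3}-2,\qquad P(e,j,\nu),\\
j_i-\phi_i^2,\qquad\alpha_i-\theta_1j_i,\qquad2\sin\alpha_i,\qquad\beta_i-\theta_3j_i,\qquad\nu_i-\ex^{\beta_i}\qquad(i\le l).
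\end{gathered}
\end{equation}
At a zero of $Q_e$ we have $\theta_1=\pi$, $\theta_3=\ln2$, $j\in\Nb^l$, $\nu=2^j$ and $P(e,j,2^j)=0$. Conversely, each solution $j\in\Nb^l$ extends to a zero of $Q_e$. Let $d_P\ge1$ bound the degree of $P$, put $K=d_P+2$ and $R(\theta)=(1+|\theta|^2)^{1/2}$, and define
\[
H_e(\tau,\theta)=R^{30K}\big(1-R^{2K}Q_e(\theta)\big)-\tau^2 .
\]

\emph{The matrices and part 1.} Let $h(\Theta)\in\Rb^M$ list all products of a monomial in $\Theta$ of degree at most $D$ with one of the functions
\[
1,\quad\ex^{\theta_i},\quad\ex^{2\theta_i},\quad\cos2\theta_i,\quad\sin2\theta_i\qquad(i\le m).
\]
These products are linearly independent. For a large $D$ independent of $e$, expanding the squares gives $H_e=\bs c_e^\top h$ with an integer vector $\bs c_e$ computable from $e$. The partial derivatives of $h$ with respect to $\tau,\theta_1,\ldots,\theta_m$ have the form $B_0h,\ldots,B_mh$ with integer matrices. These commute, by linear independence and equality of mixed derivatives. Consequently
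\[
\exp(\Theta\cdot B)\,h(\Theta')=h(\Theta+\Theta').
\]
Take $\bs h=h(0)$. Choosing $M$ points $\Theta'$ whose vectors $h(\Theta')$ form a basis proves part~1.

\emph{Part 2.} If $H_e>-1$, then $R^{2K}Q_e\le2$ and $\tau^2\le1+R^{30K}$. It suffices to bound $R$, so suppose that $R$ is large. Every function in~(\ref{eq:list}) has modulus at most $\delta=\sqrt2R^{-K}$. The first three give $|\theta_1-\pi|+|\theta_3-\ln2|\le C\delta$. Next, $\alpha_i$ is within $C\delta$ of $\pi\Zb$ and within $C\delta R$ of $\pi j_i$, and $j_i\ge-\delta$. So there is $\bar j\in\Nb^l$ with
\[
|j_i-\bar j_i|\le C\delta R,\qquad|\beta_i-\bar j_i\ln2|\le C\delta R .
\]
Since $\ex^{\beta_i}\le R+1$, it follows that $|\nu_i-2^{\bar j_i}|\le C\delta R^2$. Hence
\[
|P(e,\bar j,2^{\bar j})|\le\delta+CR^{d_P-1}\,\delta R^2\le C/R .
\]
This integer is therefore zero. The same estimates and~(\ref{eq:list}) bound every coordinate of $\theta$ by $C\max_i2^{\bar j_i}$. If $S_e$ is finite, only finitely many $\bar j$ can occur, so $R$ is bounded.

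\emph{Part 3.} If $S_e$ is infinite, $Q_e$ has zeros $\theta^*$ with $R_*=R(\theta^*)$ arbitrarily large. Put $\lambda=R_*^{2K}\ge|\theta^*|$. On the unit ball around $\theta^*$ we have $\ex^{\beta_i}\le CR_*$ and $\ex^{\theta_3}\le C$, so the gradients of the functions~(\ref{eq:list}) are at most $CR_*^{d_P}$. For $|\theta-\theta^*|\le1/\lambda$ this gives
\[
R^{2K}Q_e\le CR_*^{2K+2d_P}\lambda^{-2}=CR_*^{-4}.
\]
Thus $H_e\ge c\lambda^{15}-\lambda^{14}\ge1$ on $\bs Z(\lambda,\theta^*)$ when $R_*$ is large.
\end{proof}

\subsection{The quadratic cascade}
Put $\gamma=20$. The state $X$ consists of $\eta\in\Rb^m$, $V\in\Rb^M$ and eleven scalars, so $n=m+M+11$. Each block $u$ has its own independent Wiener process $W_u$. The equations are
\begin{equation}\label{eq:Y}
\begin{aligned}
d\eta&=-\eta\,dt+\eps\,dW_\eta,\\
d\xi_\pm&=-\xi_\pm\,dt+\eps\,dW_{\xi_\pm},\\
d\zeta_\pm&=(-\zeta_\pm+\xi_\pm^2)\,dt+\eps\,dW_{\zeta_\pm},\\
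d\kappa_\pm&=(-\kappa_\pm+\zeta_\pm^2)\,dt+\eps\,dW_{\kappa_\pm},\\
dr&=(\kappa_+-\kappa_--1)\,r\,dt+\eps\,dW_r,\\
dq&=\big(-(\kappa_-+\gamma)\,q+r^2\big)\,dt+\eps\,dW_q,\\
dp&=\big(-(\kappa_-+\gamma)\,p+q^2\big)\,dt+\eps\,dW_p,\\
dV&=\big(((\kappa_-,\eta)\cdot B-\gamma I)\,V+q\,\bs h\big)\,dt+\eps\,dW_V,
\end{aligned}
\end{equation}
followed by
\begin{equation}\label{eq:zw}
\begin{aligned}
dz&=(G-1)\,z\,dt+\eps\,dW_z,\qquad G:=\bs c_e^\top V-p,\\
dw&=(-w+z^2)\,dt+\eps\,dW_w .
\end{aligned}
\end{equation}
Let $b_e$ be the drift of this system. It is a quadratic cascade with integer coefficients. We write $Y$ for the vector of variables in~(\ref{eq:Y}). It is a diffusion on its own and does not depend on $e$.

For $s\le t$ put
\[
\Theta(s,t)=(\tau(s,t),\theta(s,t))=\int_s^t(\kappa_-(t'),\eta(t'))\,dt' .
\]
The state transition factor of $q$ and of $p$ is $\ex^{-\gamma(t-s)-\tau(s,t)}$. Since the $B_i$ commute, the state transition matrix of $V$ is $\ex^{-\gamma(t-s)}\exp(\Theta(s,t)\cdot B)$. Up to initial conditions and noise terms, $G(t)$ is therefore the integral over $s\le t$ of
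\begin{equation}\label{eq:kernel}
\ex^{-\gamma(t-s)}\Big[q(s)\,H_e(\Theta(s,t))-\ex^{-\tau(s,t)}q(s)^2\Big].
\end{equation}

\begin{remark}[Role of the variables]
The increment $\theta(s,t)$ is a random guess, and $q(s)$ is its heavy-tailed, essentially nonnegative weight. If $\{H_e>0\}$ is bounded, the quadratic penalty bounds~(\ref{eq:kernel}) from above however large the weight is. Otherwise correct guesses with large $\tau$ escape the penalty. The two squarings from $\xi_\pm$ to $\kappa_\pm$ make the resulting gain outweigh its improbability at every noise level. The last two equations convert non-integrability of $G^+$ into loss of stationarity.
\end{remark}

We treat the noise pathwise. Each block satisfies an equation
\begin{equation}\label{eq:block}
du=(A(t)u+f(t))\,dt+\eps\,dW_u,
\end{equation}
where $A$ and $f$ depend on the preceding blocks. Let $\Phi(t,s)$ be the state transition matrix of $A$, and let $N_u$ solve the Ornstein--Uhlenbeck equation $dN_u=-N_u\,dt+\eps\,dW_u$. Then $u-N_u$ solves an ordinary differential equation, which gives
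\begin{equation}\label{eq:voc}
\begin{aligned}
u(t)&=\Phi(t,t_0)\big(u(t_0)-N_u(t_0)\big)+\int_{t_0}^t\Phi(t,s)f(s)\,ds+u^\circ(t),\\
u^\circ(t)&=N_u(t)+\int_{t_0}^t\Phi(t,s)\,(A(s)+I)\,N_u(s)\,ds .
\end{aligned}
\end{equation}

\section{Invariant measures of the cascade}\label{sec:proof}
In this section we prove Theorem~\ref{thm:main}. Fix $e$ and $\eps\in(0,1]$.

\subsection{Large excursions}
Let $r_0=3\ex^{434}$. Let $\bs O$ be the open set of values of $Y$ for which $r_0<r<r_0+1$ and every other block has norm less than one.

\begin{lemma}\label{lem:burst}
There are $c,C,\lambda_0>0$ with the following property. Suppose that $\lambda\ge\lambda_0$, $|\theta^*|\le\lambda$, $\varsigma\in\{-1,1\}$, and $\varsigma H_e\ge1$ on $\bs Z(\lambda,\theta^*)$. Then, for every initial value $Y(0)\in\bs O$,
\[
\Pb\big(\varsigma\,G(t)\ge\ex^{c\lambda^4}\text{ for all }t\in[13,16]\big)\ge\ex^{-C\lambda^3}.
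\]
\end{lemma}

\begin{proof}
All constants are independent of $\lambda$, $\theta^*$ and $Y(0)$, and $\lambda$ is large. Start all $N_u$ from zero at time zero. For a Lipschitz path $\varphi$ with $\varphi(0)=0$ and for $0<\delta\le1$,
\begin{equation}\label{eq:tube}
\Pb\Big(\sup_{[0,16]}|N_u-\varphi|\le\delta\Big)\ge\exp\Big(-C\delta^{-2}-C\int_0^{16}|\dot\varphi|^2\,dt\Big).
\end{equation}
Indeed, the linear map $\eps W_u\mapsto N_u$ has norm at most two in the supremum norm and sends $\varphi+\int_0^\cdot\varphi$ to $\varphi$. By the Cameron--Martin formula and Jensen's inequality, translating a centered ball by a path $\psi$ multiplies its Wiener measure by at least $\exp(-\frac12\int|\dot\psi|^2)$. The Brownian small-ball bound $\Pb(\sup|\eps W_u|\le\delta/2)\ge\ex^{-C/\delta^2}$ now gives~(\ref{eq:tube}).

Let $\chi(t)=\min(t^+,1)$, and fix a smooth function $\chi_1$ supported in $[12,13]$ with integral one. Consider the event that, on $[0,16]$,
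\begin{gather*}
|N_{\xi_+}(t)-\lambda\chi(t-1)|\le1,\qquad|N_{\xi_-}(t)-\lambda^{3/2}\chi(t-7)|\le1,\\
\big|\eta(t)-(1-\chi(t))\,\eta(0)-\chi_1(t)\,\theta^*\big|\le\frac1{16\lambda},
\end{gather*}
and $|N_u|\le1$ for all other blocks of $Y$. Since $\eta(t)=\ex^{-t}\eta(0)+N_\eta(t)$, independence and~(\ref{eq:tube}) show that this event has probability at least $\ex^{-C\lambda^3}$. The rest of the proof is a deterministic calculation on this event.

\emph{Step 1: the rates.} We have $|\xi_+-\lambda\chi(t-1)|\le2$ and $|\xi_--\lambda^{3/2}\chi(t-7)|\le2$. By~(\ref{eq:voc}),
\[
\Big|\zeta_\pm(t)-\int_0^t\ex^{s-t}\xi_\pm(s)^2\,ds\Big|\le2,\qquad
\Big|\kappa_\pm(t)-\int_0^t\ex^{s-t}\zeta_\pm(s)^2\,ds\Big|\le2 .
\]
It follows that
\[
\begin{array}{lll}
-2\le\kappa_+\le C\lambda^4\text{ on }[0,16],\quad&\kappa_+\le38\text{ on }[0,1],\quad&\kappa_+\ge c\lambda^4\text{ on }[4,16],\\[1mm]
-2\le\kappa_-\le C\lambda^6\text{ on }[0,16],&\kappa_-\le38\text{ on }[0,7],&\kappa_-\ge c\lambda^6\text{ on }[10,16].
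\end{array}
\]

\emph{Step 2: growth of the weight.} The rate $A_r=\kappa_+-\kappa_--1$ is at least $-41$ on $[0,7]$ and at least $c\lambda^4$ on $[4,7]$. The function $\tilde r=r-N_r$ has derivative $A_rr+N_r$. While $\tilde r\ge2$ we have $\tilde r/2\le r\le3\tilde r/2$, so on $[0,7]$ this derivative is at least $(A_r^+/2-62)\,\tilde r$. By the choice of $r_0$, we get $\tilde r\ge3$ throughout $[0,7]$, and then $r\ge\ex^{c\lambda^4}$ on $[5,7]$.

The transition factor of $q$ is at most one on $[0,16]$ and at least $c$ on $[0,7]$. Its forcing $r^2$ is nonnegative. On $[0,1]$ all rates are bounded. Hence~(\ref{eq:voc}) gives
\begin{equation}\label{eq:q}
|q|\le C\text{ on }[0,1],\qquad q\ge-C\lambda^6\text{ on }[0,16],\qquad q\ge\ex^{c\lambda^4}\text{ on }[6,7].
\end{equation}

\emph{Step 3: removal of the penalty.} Since $A_r\le C\lambda^4$, formula~(\ref{eq:voc}) bounds $|r|$, $|q|$ and $|p|$ in turn by $\ex^{C\lambda^4}$ on $[0,16]$. On $[10,16]$ the rates of these three variables lie between $-C\lambda^6$ and $-c\lambda^6$. Apply~(\ref{eq:voc}) to $r$ with $t_0=10$, to $q$ with $t_0=11$, and to $p$ with $t_0=12$. Each time, the initial term is at most $\ex^{C\lambda^4-c\lambda^6}$ after one time unit, and the other terms are bounded. Thus
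\begin{equation}\label{eq:erase}
|r|\le C\text{ on }[11,16],\qquad|q|\le C\text{ on }[12,16],\qquad|p|\le C\text{ on }[13,16].
\end{equation}

\emph{Step 4: the output.} For $0\le s\le t\le16$ we have $|\tau(s,t)|\le C\lambda^6\le\lambda^7$ and $|\theta(s,t)|\le C\lambda$. By part~1 of Lemma~\ref{lem:H}, the transition matrix of $V$, the values $H_e(\Theta(s,t))$ and the term $V^\circ$ are all bounded by $\ex^{C\lambda}$. For $t\in[13,16]$ we obtain
\[
\varsigma\,G(t)\ge\int_0^t\ex^{-\gamma(t-s)}q(s)\,\varsigma H_e(\Theta(s,t))\,ds-\ex^{C\lambda}.
\]
If $s\in[1,12]$, then $|\theta(s,t)-\theta^*|\le1/\lambda$, so $\varsigma H_e(\Theta(s,t))\ge1$. By~(\ref{eq:q}) and~(\ref{eq:erase}), the other values of $s$ and the negative part of $q$ contribute at most $\ex^{C\lambda}$ in modulus. Therefore
\[
\varsigma\,G(t)\ge\ex^{-16\gamma}\int_6^7q(s)\,ds-\ex^{C\lambda}\ge\ex^{c\lambda^4},
\]
as claimed.
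\end{proof}

\subsection{Non-existence when $S_e$ is infinite}
\begin{proposition}\label{prop:no}
If $S_e$ is infinite, then (\ref{eq:Y})--(\ref{eq:zw}) has no invariant measure.
\end{proposition}

\begin{proof}
Suppose that $\mu$ is invariant, let $X(0)\sim\mu$, and put $N_w(0)=0$. Then
\begin{equation}\label{eq:w}
w(16)=\ex^{-16}w(0)+\int_0^{16}\ex^{s-16}z(s)^2\,ds+N_w(16).
\end{equation}
Let $L(t)=\ln(1+w(t)^+)$ and $\Delta=L(16)-L(0)$. The integral in~(\ref{eq:w}) is nonnegative, so $\Delta\ge-16-|N_w(16)|$ and $\Eb\Delta^-\le17$. By stationarity,
\[
\Delta_k=\min(L(16),k)-\min(L(0),k)
\]
has mean zero. Also $\Delta_k^-\le\Delta^-$, and $\Delta_k\to\Delta$ as $k\to\infty$. Fatou's lemma gives
\begin{equation}\label{eq:incr}
\Eb\Delta^+\le17 .
\end{equation}

Take $\lambda$ and $\theta^*$ from part~3 of Lemma~\ref{lem:H}. Put $\Lambda=\ex^{c\lambda^4}-1$, with $c$ from Lemma~\ref{lem:burst}. Let $E$ be the event that
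\[
Y(0)\in\bs O,\qquad|w(0)|<1,\qquad|N_w(16)|\le1,\qquad G-1\ge\Lambda\text{ on }[13,16].
\]
The measure $\mu$ charges open sets, and $N_w$ is independent of $X(0)$ and $Y$. So Lemma~\ref{lem:burst} with $\varsigma=1$ gives $\Pb(E)\ge\ex^{-C\lambda^3}$ for large $\lambda$.

Condition on $X(0)$ and on all the Wiener processes except $W_z$. This determines $G$ and the event $E$. The equation for $z$ is then linear with a given coefficient, so $J=\int_{15}^{16}z\,dt$ is conditionally Gaussian. On $E$ its conditional variance is at least
\[
\eps^2\int_{13}^{14}\Big(\int_{15}^{16}\exp\Big(\int_s^t(G-1)\Big)\,dt\Big)^2ds\ge\eps^2\ex^{2\Lambda}.
\]
Whatever its conditional mean, $|J|\ge\eps\,\ex^\Lambda/2$ with conditional probability at least $1/2$. In that case~(\ref{eq:w}) and the Cauchy--Schwarz inequality give $w(16)\ge\ex^{-1}J^2-2$, and so $\Delta\ge\Lambda$ for large $\lambda$. Hence
\[
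\Eb\Delta^+\ge\tfrac12\big(\ex^{c\lambda^4}-1\big)\,\ex^{-C\lambda^3}.
\]
Since $\lambda$ can be arbitrarily large, this contradicts~(\ref{eq:incr}).
\end{proof}

\subsection{Existence when $S_e$ is finite}
We now use two-sided Wiener processes, whose time shift is ergodic, and the stationary versions of the $N_u$. Call a continuous process $f$ \emph{admissible} if it satisfies two conditions. First, $f(t)$ is a fixed measurable function of the past increments $(W(t+s)-W(t))_{s\le0}$. Second, almost surely,
\[
\sup_{t\in\Rb}\ex^{-\delta|t|}|f(t)|<\infty\qquad\text{for every }\delta>0 .
\]
The $N_u$ are admissible, and so are sums and products of admissible processes. An admissible solution of the system is stationary, and its value at time zero is independent of the future noise. Its law at time zero is therefore an invariant measure.

\begin{lemma}\label{lem:stat}
Let $A$ and $f$ be admissible. Suppose that there is $\vartheta>0$ such that, almost surely, for every $\delta>0$ there is a finite random $C_\delta$ with
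\begin{equation}\label{eq:prop}
\|\Phi(t,s)\|\le C_\delta\,\ex^{-\vartheta(t-s)+\delta(|s|+|t|)},\qquad s\le t .
\end{equation}
Then~(\ref{eq:voc}), with $t_0=-\infty$ and the initial term omitted, defines an admissible solution of~(\ref{eq:block}). Condition~(\ref{eq:prop}) holds if $A$ is scalar, $\Eb A(0)^+<\infty$ and $-\infty\le\Eb A(0)<0$.
\end{lemma}

\begin{proof}
Since $|s|\le|t|+(t-s)$, both integrands in~(\ref{eq:voc}) are bounded by a random multiple of $\ex^{-(\vartheta-2\delta)(t-s)+3\delta|t|}$. For small $\delta$ this proves absolute convergence and the growth condition. Differentiation verifies the equation.

In the scalar case, choose $k$ so large that the integrable process $\bar A=\max(A,-k)$ has a negative mean $-\vartheta$. Birkhoff's theorem gives $\int_0^t\bar A=-\vartheta t+o(|t|)$ as $t\to\pm\infty$. Since $A\le\bar A$, this implies~(\ref{eq:prop}).
\end{proof}

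\begin{proposition}\label{prop:yes}
If $S_e$ is finite, then (\ref{eq:Y})--(\ref{eq:zw}) has an invariant measure.
\end{proposition}

\begin{proof}
\emph{Step 1: a stationary version of $Y$.} Lemma~\ref{lem:stat} applies in turn to $\eta$, $\xi_\pm$, $\zeta_\pm$ and $\kappa_\pm$. These processes have moments of all orders, by Minkowski's inequality. The processes $\kappa_+$ and $\kappa_-$ have the same law, and $\kappa_-\ge N_{\kappa_-}$. Hence the rate of $r$ has mean $-1$, and the rate of $q$ and $p$ has mean at most $-\gamma$. So the lemma applies to $r$, $q$ and $p$.

By Birkhoff's theorem, and since $\eta$ has mean zero, there are finite random constants with
\[
|\tau(s,t)|\le C_1(1+|s|+|t|),\qquad|\theta(s,t)|\le C_\delta+\delta(|s|+|t|).
\]
Part~1 of Lemma~\ref{lem:H} then gives~(\ref{eq:prop}) for $V$, with $\vartheta=\gamma$. Thus $Y$ has an admissible version, and the corresponding $G$ is admissible.

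\emph{Step 2: the noise terms have finite moments.} Let $T=t-s\ge0$. The integral over $[s,t]$ of a coordinate of $N_u$ is a centered Gaussian variable with variance at most $\eps^2T\le T$. Since $\eta=N_\eta$ and $\kappa_-\ge N_{\kappa_-}$,
\[
\big\|\ex^{-\tau(s,t)}\big\|_{L^8}\le\ex^{4T},\qquad\big\|\ex^{2\max_i|\theta_i(s,t)|}\big\|_{L^8}\le C\ex^{16T}.
\]
Minkowski's inequality gives $\|(1+|\Theta(s,t)|)^D\|_{L^8}\le C(1+T)^D$. By H\"older's inequality,
\begin{equation}\label{eq:L4}
\big\|\exp(\Theta(s,t)\cdot B)\big\|_{L^4}\le C(1+T)^D\ex^{16T}.
\end{equation}
For the blocks $q$, $p$ and $V$, the factor $(A+I)N_u$ in~(\ref{eq:voc}) has moments of all orders. As $\gamma>16$, the stationary processes $q^\circ$, $p^\circ$ and $V^\circ$ are therefore square integrable. Moreover $q\ge q^\circ$, because the forcing $r^2$ is nonnegative.

\emph{Step 3: $G^+$ is integrable.} By~(\ref{eq:voc}),
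\[
G(0)=\int_{-\infty}^0\ex^{\gamma s}\Big[q(s)H_e(\Theta(s,0))-\ex^{-\tau(s,0)}q(s)^2\Big]ds+\bs c_e^\top V^\circ(0)-p^\circ(0).
\]
If $q(s)\ge0$, the bracket is at most the value of $\frac14\ex^{\tau}(H_e^+)^2$ at $\Theta(s,0)$. This function is continuous, and it has compact support by part~2 of Lemma~\ref{lem:H}. So it is bounded. If $q(s)<0$, then $|q(s)|\le|q^\circ(s)|$, and the bracket is at most $|q^\circ(s)|\,|H_e(\Theta(s,0))|$. Step~2 now gives
\[
\Eb G(0)^+\le C+C\int_0^\infty(1+T)^D\ex^{(16-\gamma)T}\,dT<\infty .
\]

\emph{Step 4: $G^-$ is not integrable.} By part~2 of Lemma~\ref{lem:H}, there is a point $\theta^*$ such that $H_e\le-1$ on $\bs Z(\lambda,\theta^*)$ for all $\lambda\ge1$. The law of $Y(0)$ is invariant for~(\ref{eq:Y}), so it charges $\bs O$. Lemma~\ref{lem:burst} with $\varsigma=-1$ gives, for all large $\lambda$,
\[
\Eb G(0)^-=\Eb G(16)^-\ge\Pb(Y(0)\in\bs O)\,\ex^{c\lambda^4-C\lambda^3}.
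\]
Hence $\Eb G(0)=-\infty$. Lemma~\ref{lem:stat} now applies to $z$, with $A=G-1$, and then to $w$. This gives an admissible solution of the whole system.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~2 follows from Propositions~\ref{prop:no} and~\ref{prop:yes}. For part~1, note that $b_e(0)=0$ and that the Jacobian at the origin is triangular, with diagonal entries $-1$ and $-\gamma$. So the origin is locally exponentially stable. Consider any solution of $\dot x=b_e(x)$. If the blocks preceding a given block tend to zero, then its matrix $A(t)$ tends to $-I$ or $-\gamma I$ and its forcing tends to zero. That block then tends to zero as well. Global attractivity follows by induction.
\end{proof}

\section{Applications -- limits of certification}\label{sec:applications}
In this section we combine Theorems~\ref{thm:main} and~\ref{thm:conv}. Fix the dimension $n$ of Theorem~\ref{thm:main} and a rational $\eps\in(0,1]$. Let $\mathcal Q$ be the class of equations $dX=b(X)\,dt+\eps\,dW$ on $\Rb^n$ in which $b$ is a cascade of degree at most two with integer coefficients. Algorithms receive these coefficients as input.

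\begin{theorem}\label{thm:cons}
The following holds.
\begin{enumerate}
\item The set of equations in $\mathcal Q$ that have an invariant measure is $\Sigma^0_2$-complete. The same is true for every decidable class containing $\mathcal Q$ that consists of equations~(\ref{eq:sde}) with rational coefficients satisfying Assumption~\ref{as:nonexp}.
\item Neither the set of equations in $\mathcal Q$ with an invariant measure nor the set of those without one is r.e.
\item No algorithm performs any one of the following tasks for all equations in $\mathcal Q$ that have an invariant measure $\mu$, even if it may behave arbitrarily on the others:
\begin{enumerate}
\item output a rational $\delta$ with $0<\delta\le v^\star$;
\item output a finitely supported probability measure, with rational atoms and weights, within Prokhorov distance $1/2$ of $\mu$;
\item given also $j\in\Nb$, output an order $k$ with $v_k-v^\star\le2^{-j}$.
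\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
For rational $\delta$, the statement $v_k\ge\delta$ says that a semialgebraic set with rational data is nonempty. This is decidable by Tarski's theorem~\cite{tarski}. By Theorem~\ref{thm:conv}, an invariant measure exists if and only if
\[
\exists j\ \forall k:\quad v_k\ge2^{-j}.
\]
This is a $\Sigma^0_2$ condition. Theorem~\ref{thm:main} reduces $\mathrm{Fin}$ to it, which proves part~1. If either set in part~2 were r.e., then $\mathrm{Fin}$ would be $\Pi^0_2$, which is false.

Suppose that an algorithm performs task~(a), and run it on $b_e$. Then $e\in\mathrm{Fin}$ if and only if both of the following hold:
\begin{itemize}
\item the algorithm halts with a positive rational output;
\item for all $t$ and $k$, if it halts within $t$ steps with a rational output $\delta$, then $v_k\ge\delta$.
\end{itemize}
The first condition is r.e., and the second is the complement of an r.e.\ condition. So $\mathrm{Fin}$ would again be $\Pi^0_2$.

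An output for task~(b) gives an integer $R$ with $\mu(\{|x|\le R\})\ge1/2$. Then $\delta=1/(2+2R^2)$ solves task~(a). Given an algorithm for task~(c), run it for $j=1,2,\ldots$ until its output satisfies $v_k\ge2^{1-j}$. This happens eventually, since $v_k\ge v^\star>0$. Then $\delta=2^{-j}$ solves task~(a).
\end{proof}

\begin{remark}[Certificates]
Suppose that certificates are finite objects whose validity for a given equation can be checked by an algorithm. The certified equations then form an r.e.\ set. By part~2, every sound system of this kind fails to certify some true instance in $\mathcal Q$, both for existence and for non-existence. By Tarski's theorem, this covers polynomial or rational Foster--Lyapunov functions of unbounded degree, even with real coefficients. It also covers feasibility or infeasibility at some finite order of any effectively generated hierarchy of SDPs.
\end{remark}

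\begin{remark}[Optimality of the degree]
An equation with affine drift and noise $\eps\,dW$ has an invariant measure exactly when its drift matrix is Hurwitz. This is decidable by the Routh--Hurwitz criterion.
\end{remark}

\section{Example}\label{sec:example}
The non-existence test of~\cite{KHM} is illustrated there on
\begin{equation}\label{eq:ex}
dx=-ax^3\,dt+(1+x^2)\,dW,
\end{equation}
for $a=0,1,\ldots,10$. The monomial relaxation is observed to become infeasible at degree $2a+2$, and this is taken as evidence that there is no invariant measure. The observed law is correct, but its cause is a heavy tail. For even $k$, by the monomial relaxation of degree $k$ we mean the constraints
\[
\bs y_0=1,\qquad\ell_{\bs y}(\Ac x^j)=0\quad(j\le k),\qquad(\bs y_{i+j})_{0\le i,j\le k/2+1}\succeq0 .
\]

\begin{proposition}
For every integer $a\ge0$, equation~(\ref{eq:ex}) satisfies Assumption~\ref{as:nonexp} and has an invariant measure with density proportional to
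\[
\rho(x)=(1+x^2)^{-a-2}\exp\big(-a/(1+x^2)\big).
\]
The monomial relaxation of even degree $k$ is infeasible if and only if $k\ge2a+2$.
\end{proposition}

\begin{proof}
With $\sigma=1+x^2$, differentiation gives $\rho\,\Ac f=\frac12(\sigma^2\rho f')'$. The scale function has derivative $1/(\sigma^2\rho)\ge1$. It is therefore unbounded at both ends, and there is no explosion. The function $\rho$ is integrable and satisfies~(\ref{eq:ech}), which gives invariance.

The moments of $\rho$ up to degree $2a+2$ are finite. For $j\le2a$, the function $\sigma^2\rho\,(x^j)'$ vanishes at infinity, so $\int\rho\,\Ac x^j\,dx=0$. Hence the relaxation is feasible for $k\le2a$. On the other hand,
\[
\Ac x^j=\tfrac12j(j-1)\,x^{j-2}+j(j-1)\,x^j+\tfrac12j(j-1-2a)\,x^{j+2}.
\]
For $j=2a+2$ all three coefficients are positive. Even moments are nonnegative, so this constraint forces $\bs y_{2a}=\bs y_{2a+2}=0$. The constraints for $j=2a,2a-2,\ldots,2$ then give $\bs y_0=0$, a contradiction.
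\end{proof}

By Theorem~\ref{thm:conv}, the values of the hierarchy~(\ref{opt:sdp}) for~(\ref{eq:ex}) have a positive limit, as they should.

\section{Conclusion}
For non-explosive polynomial diffusions, a monotone sequence of SDPs determines in the limit whether an invariant probability measure exists. In general no finite computation does, and neither answer has a complete system of checkable certificates. This is already so for stable quadratic systems in a fixed dimension, driven by arbitrarily weak additive noise.

Our examples have a very large dimension, their invariant measures have no finite first moment, and their nonlinearity does not conserve energy. We do not know the smallest dimension in which the problem is undecidable, or whether it is undecidable for the partially damped, energy-conserving equations studied in~\cite{BL}. Theorem~\ref{thm:cons} concerns algorithms that take the equation as input. It leaves open whether a single equation in $\mathcal Q$ can have a non-computable invariant measure.

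\end{document}
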